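# The price of adaptation in density estimation with Φ-dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_i)_{i\in\mathbb Z}$ be a stationary sequence with a bounded density $f$ on $[0,1]$. We assume Φ-dependence: sums of $n$ terms of a suitably normalized test function deviate from their mean by more than $\sqrt n\,\Phi(x)$ with probability at most $e^{-x}$. Gannaz & Wintenberger (2005) bounded the $\mathbb L^p$ risk of wavelet thresholding, $1\le p<\infty$, under a condition of this kind. For a known doubling function $\Phi$, we construct an estimator which adapts to the Besov regularity of $f$ and improves their bound by a power of $\log n$ throughout the dense zone. Its rates are those of an independent sample of size $n\log n/\Phi^2(\log n)$. If moreover $\Phi(x)/\sqrt x$ is nondecreasing and at least $8$, we determine the minimax risk up to constants in every zone, and we prove that our rates are the best possible for an adaptive estimator. In the dense zone, adaptation to the regularity is then free if and only if $\Phi(x)=O(\sqrt x)$, and one cannot adapt to the regularity and to $\Phi$ at the same time.

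**Keywords.** Adaptive estimation, Density estimation, Minimax lower bounds, Order statistics, Wavelet thresholding, Weak dependence.

## 1 Introduction

For independent observations, Donoho, Johnstone, Kerkyacharian & Picard (1996) proved that wavelet thresholding estimates a density of unknown regularity at the minimax rate, up to a logarithmic factor. In the dense zone this factor is a defect of the method. It was removed, for various losses and classes, by Kerkyacharian, Picard & Tribouley (1996), Birgé & Massart (1997) and Hall, Kerkyacharian & Picard (1998). Integrated losses thus differ from pointwise losses, for which adaptation has a price (Lepski (1990)).

Several of these results carry over to mixing sequences. Tribouley & Viennet (1998) obtained minimax adaptive estimators under $\beta$-mixing. Lerasle (2009) did so under $\beta$- and $\tau$-mixing, for the quadratic loss and Besov spaces with integrability index at least $2$. Their proofs use a coupling with independent blocks. For weakly dependent sequences, Bertin & Klutchnikoff (2017) attained the pointwise adaptive rate, which contains a logarithm.

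Gannaz & Wintenberger (2005) proposed to assume only a deviation inequality for partial sums, governed by a function $\Phi$. To state their result, consider the $\mathbb L^p$ loss and a Besov space $\mathcal B^s_{\pi,r}$. Put $\epsilon=s\pi-(p-\pi)/2$, with $\epsilon=+\infty$ if $\pi=\infty$, and

$$
\alpha=\begin{cases}
s/(1+2s)&\text{if }\epsilon\ge0,\\
(s-1/\pi+1/p)/(1+2s-2/\pi)&\text{if }\epsilon\le 0,\ s\ge1/\pi,\\
s\pi/p&\text{if }\epsilon\le 0,\ s\le 1/\pi.
\end{cases}\tag{1}
$$

The cases $\epsilon>0$, $\epsilon=0$ and $\epsilon<0$ are called the dense, critical and sparse zones.

**Theorem 1 (Gannaz & Wintenberger (2005), Theorem 2).** *Suppose that a Φ-dependent sequence has a compactly supported density $f\in\mathcal B^s_{\pi,r}$, with $1\le\pi\le p<\infty$ and $1/\pi<s\le N/2$, where $N$ is the regularity of the wavelet. Hard thresholding at the levels $K\Phi(j)/\sqrt n$ gives an estimator $f_n$ such that*

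$$
\mathbb E\|f_n-f\|_p^p=O\Big(\big(\Phi^2(\log n)/n\big)^{\alpha p}\Big)
$$

*if $\epsilon\neq0$, with an additional factor $(\log n)^{(1-\pi/r)_+}$ if $\epsilon=0$.*

Section 2.1 discusses two conditions which are implicit in this statement. The published version, Gannaz & Wintenberger (2010), replaces Φ-dependence by covariance bounds and keeps a logarithmic loss in the dense zone. To our knowledge, it has remained open whether Theorem 1 is sharp, and whether the knowledge of $\Phi$ is needed. Its authors raise the second question themselves.

We answer both questions. Under the regularity conditions (A1) and (A2) on $\Phi$ given below, the risks in the dense zone are as follows.

| Bound of Theorem 1 | Best adaptive risk | Minimax risk |
|---|---|---|
| $\left(\dfrac{\Phi^2(\log n)}{n}\right)^{\alpha p}$ | $\left(\dfrac{\Phi^2(\log n)}{n\log n}\right)^{\alpha p}$ | $n^{-\alpha p}$ |

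In the critical and sparse zones, we prove that the bound of Theorem 1 is the minimax risk. One estimator, which depends on $\Phi$ and $p$, attains the adaptive rates in all three zones. For bounded densities it requires neither $s>1/\pi$ nor $\pi\le p$.

Thus dependence can create a price of adaptation for an integrated loss while leaving the minimax rate unchanged. A related effect of correlation was found by Kotekal & Gao (2023) for adaptation to sparsity in a Gaussian sequence model.

The main difficulty for the upper bound is that Φ-dependence provides no coupling, and concerns one test function at a time. We show that it still controls the whole decreasing rearrangement of the errors on the wavelet coefficients of each level.

Section 2 presents the dependence condition, the estimator and the results. Section 3 treats independent, causal and non causal examples. The proofs are in Section 4.

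## 2 Main results

### 2.1 Φ-dependence

Norms of functions refer to Lebesgue measure on $[0,1]$. We write
$$S_n(g)=\sum_{i=1}^n\big(g(X_i)-\mathbb Eg(X_i)\big).$$

**Definition 1.** Let $\Phi:[1,\infty)\to[2,\infty)$ be nondecreasing. A stationary sequence with values in $[0,1]$ is *Φ-dependent* if

$$
\mathbb P\big(|S_n(g)|>\sqrt n\,\Phi(x)\big)\le e^{-x}\tag{2}
$$

for all $n\ge1$, all $x\ge1$ and all Lipschitz functions $g$ with $\|g\|_2\le1$ and $\|g\|_\infty\le\sqrt n/\Phi(x)$.

As printed, the definition of Gannaz & Wintenberger (2005) asks for (2) for all centered Lipschitz $g$ with $\|g\|_\infty\le\sqrt n$. A normalization is needed there, since otherwise $g=\sqrt n\,g_0$ and the central limit theorem would exclude independent sequences. Definition 1 asks for the inequality on fewer functions, so it is a weaker assumption.

We use two conditions on $\Phi$.

- **(A1)** For some $\gamma>0$, $\Phi(2x)\le2^\gamma\Phi(x)$ for all $x\ge1$.
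- **(A2)** $\Phi(x)/\sqrt x$ is nondecreasing and $\Phi(1)\ge8$.

Both hold for $\Phi(x)=Kx^\gamma$ with $\gamma\ge1/2$ and $K\ge8$. Up to enlarging $K$, this covers all the functions in the examples of Gannaz & Wintenberger (2005). Condition (A1) gives $\Phi(ux)\le(2u)^\gamma\Phi(x)$ for $u,x\ge1$. It is used implicitly after display (16) of their paper, and Theorem 1 fails without a growth condition (see the remark ending Section 4). Condition (A2) serves only for the lower bounds.

### 2.2 Construction of the estimator

Let $\psi$ be a compactly supported Lipschitz wavelet of Daubechies (1992), and let $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be the periodized wavelets. Together with the constant $1$, they form an orthonormal basis of $\mathbb L^2[0,1]$. Put $A=\sup_z\sum_{k\in\mathbb Z}|\psi(z-k)|\ge1$.

For a density $f$, let $\beta_{j,k}=\int f\psi_{j,k}$ and $\beta_j=(\beta_{j,k})_k$. For $s,L>0$ and $1\le\pi,r\le\infty$, the ball $\mathcal B=\mathcal B^s_{\pi,r}(L)$ is the set of densities on $[0,1]$ such that

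$$
\|f-1\|_\infty\le L,\qquad \|f\|_{s,\pi,r}:=\Big\|\big(2^{j(s+1/2-1/\pi)}\|\beta_j\|_\pi\big)_{j\ge0}\Big\|_{\ell^r}\le L .
$$

When $s>1/\pi$, the first constraint follows from the second up to a constant. The second describes the usual periodic Besov ball if $\psi$ is regular enough. Our proofs use only the sequence norm.

Let $\hat\beta_{j,k}=n^{-1}\sum_{i=1}^n\psi_{j,k}(X_i)$. For a vector $u$, denote by $u^*_1\ge u^*_2\ge\cdots$ the ordered absolute values of its coordinates. Given $\lambda>0$ and an integer $j_1$, set

$$
w_{j,l}=\lambda\left(\frac{2\log(2e\,2^j/l)}{\log(2e\,2^j)}\right)^{1/2},\qquad1\le l\le2^j.
$$

Let $\hat l_j$ be the largest $l$ such that $\hat\beta^*_{j,l}>3w_{j,l}$, and let $\hat l_j=1$ if there is none. The estimator is

$$
\hat f_n=1+\sum_{j=0}^{j_1}\sum_{k=0}^{2^j-1}\hat\beta_{j,k}\,\mathbf 1\{|\hat\beta_{j,k}|>3w_{j,\hat l_j}\}\,\psi_{j,k}.\tag{3}
$$

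This step-up rule has the form of the false discovery rate thresholding studied by Abramovich, Benjamini, Donoho & Johnstone (2006) for Gaussian white noise. Here the threshold decreases from order $\lambda$, when few coefficients are large, to order $\lambda/\sqrt{j+1}$, when a fixed proportion of them are. Unless otherwise stated, we take

$$
x_n=(2p+2)\log n,\qquad\lambda=\frac{\Phi(x_n)}{\sqrt n},\qquad j_1=\max\{j:\ A2^{j/2}\le1/\lambda\}.\tag{4}
$$

These choices do not involve $s$, $\pi$, $r$ or $L$.

### 2.3 Main results

Fix $1\le p<\infty$. For an estimator $\tilde f$ and a set of densities $\mathcal F$, let $R_n(\tilde f,\mathcal F,\Phi)$ be the supremum of $\mathbb E\|\tilde f-f\|_p^p$ over all Φ-dependent sequences whose density $f$ lies in $\mathcal F$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $s,\pi,r,L,p,\psi$ and $\Phi$.

**Theorem 2.** *Assume (A1). For all $s,L>0$, $1\le\pi,r\le\infty$ and $n$ large enough,*

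$$
R_n(\hat f_n,\mathcal B,\Phi)\lesssim
\begin{cases}
\left(\dfrac{\Phi^2(\log n)}{n\log n}\right)^{\alpha p}&\text{if }\epsilon>0,\\[3mm]
\left(\dfrac{\Phi^2(\log n)}{n}\right)^{\alpha p}(\log n)^{(1-\pi/r)_+}&\text{if }\epsilon=0,\\[3mm]
\left(\dfrac{\Phi^2(\log n)}{n}\right)^{\alpha p}&\text{if }\epsilon<0.
\end{cases}\tag{5}
$$

**Theorem 3.** *Assume (A1) and (A2). For all $s,L>0$, $1\le\pi,r\le\infty$ and $n$ large enough, the minimax risk $\inf_{\tilde f}R_n(\tilde f,\mathcal B,\Phi)$ is of exact order $n^{-\alpha p}$ if $\epsilon>0$. If $\epsilon\le0$, it is of the exact order of the right-hand side of (5).*

Put $\nu_n=n\log n/\Phi^2(\log n)$. In the dense zone, Theorem 2 gives $\nu_n^{-\alpha p}$ and Theorem 3 gives $n^{-\alpha p}$. The next theorem shows that an adaptive estimator cannot close this gap.

Let $R_n^{\rm iid}(\tilde f,\mathcal B)$ be the maximal risk over independent samples with a density $f\in\mathcal B$ such that $f\le2$. Under (A2) these samples are Φ-dependent (Section 3.1). We denote by $\{1\}$ the set reduced to the uniform density, which belongs to every ball.

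**Theorem 4.** *Assume (A1) and (A2). For $n$ large enough, every $y\in[1,\log n]$ and every estimator $\tilde f$,*

$$
R_n^{\rm iid}(\tilde f,\mathcal B)+e^{y}\,R_n(\tilde f,\{1\},\Phi)\gtrsim\left(\frac{\Phi^2(y)}{ny}\right)^{ps/(1+2s)}.
$$

**Corollary 1.** *Assume (A1), (A2) and $\epsilon>0$. Let $(\tilde f_n)$ be a sequence of estimators.*

*(a) If $R_n(\tilde f_n,\{1\},\Phi)=O(n^{-\alpha p-\delta})$ for some $\delta>0$, then $\liminf_n\nu_n^{\alpha p}R_n(\tilde f_n,\mathcal B,\Phi)>0$.*

*(b) If $R_n^{\rm iid}(\tilde f_n,\mathcal B)=o(\nu_n^{-\alpha p})$, then for every $\delta>0$ we have $R_n(\tilde f_n,\{1\},\Phi)\ge n^{-\alpha p-\delta}$ for $n$ large enough.*

Part (a) applies to any estimator which is minimax up to a factor $n^{o(1)}$ on some ball with an exponent larger than $\alpha$. In this sense Theorem 2 cannot be improved. In particular, one estimator can attain the minimax rate on two dense-zone balls of different regularities if and only if $\Phi(x)=O(\sqrt x)$.

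Part (b) shows that the order of $\Phi$ must be known. Let $\Phi_0$ also satisfy (A1) and (A2), with $\Phi_0=o(\Phi)$. An estimator which attains (5) on $\mathcal B$ under $\Phi_0$-dependence satisfies the hypothesis of (b). Under Φ-dependence it therefore loses a power of $n$ on every ball with a larger exponent.

The effect is strongest for an estimator which attains the minimax rate for independent samples on all the Hölder balls $\mathcal B^s_{\infty,\infty}(L)$, $0<s<1$. If $\Phi(x)/\sqrt x\to\infty$, letting $s\to0$ in (b) shows that its maximal risk under Φ-dependence has no polynomial rate of decay, even at the uniform density. As usual in minimax statements, the unfavorable process depends on $n$.

Theorem 2 follows from a finite sample bound which uses only a small part of (2). Put $\tau=(s-1/\pi)_+$ and

$$
s'=s\quad\text{if }\pi\ge p,\qquad s'=\frac{s\pi+(p-\pi)\tau}{p}\quad\text{if }\pi<p.
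$$

Since $\epsilon>0$ means $p<\pi(1+2s)$, we have

$$
s'>\alpha\quad\text{if }\epsilon>0,\qquad\alpha=s'/(1+2\tau)\quad\text{if }\epsilon\le0.\tag{6}
$$

Let $\mathcal G_j$ be the set of functions $|I|^{-1/2}\sum_{k\in I}\omega_k\psi_{j,k}$ with $\omega_k=\pm1$ and $1\le|I|\le\log(2e\,2^j)$.

**Proposition 1.** *Let $n^{-1/2}\le\lambda\le1/2$, and let $j_1\ge0$ satisfy $A2^{j_1/2}\le1/\lambda$. Suppose that $X_1,\dots,X_n$ have a common density $f\in\mathcal B$ and that*

$$
\mathbb P(|S_n(g)|>n\lambda)\le n^{-2p-2}\qquad\text{for all }g\in\mathcal G_j,\ j\le j_1.\tag{7}
$$

*Then the estimator (3) satisfies*
$$\mathbb E\|\hat f_n-f\|_p^p\lesssim\lambda^{2\alpha p}\log^{\kappa}(1/\lambda)+2^{-j_1s'p},$$
*where $\kappa=-\alpha p$ if $\epsilon>0$, $\kappa=(1-\pi/r)_+$ if $\epsilon=0$, and $\kappa=0$ if $\epsilon<0$.*

## 3 Applications

The examples below illustrate the upper bounds. Our lower bounds concern the whole class of Φ-dependent sequences, and need not hold within a smaller model.

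### 3.1 Independence

For independent centered variables bounded by $M$, with total variance at most $V$, Bernstein's inequality states that

$$
\mathbb P\Big(\Big|\sum Y_i\Big|>\sqrt{2Vy}+My/3\Big)\le2e^{-y}.\tag{8}
$$

Let the $X_i$ be independent with density $f\le F$. Applying (8) with $y=2x$, $V=Fn$ and $M=2\sqrt n/\Phi(x)$ shows that they are Φ-dependent with $\Phi(x)=3\sqrt{Fx}$, hence also with any larger function. Theorem 2 then gives the rate $n^{-\alpha p}$ in the dense zone.

### 3.2 Causal dependence

**Proposition 2.** *Suppose that, given a random parameter $\Theta$, the sequence $(X_i)$ is a stationary reversible Markov chain with absolute spectral gap at least $1/T(\Theta)$, and with a marginal density $f\le F$ which does not depend on $\Theta$. If $\mathbb P(T>t)\le C_0e^{-at^b}$ for some $a,b>0$, then $(X_i)$ is Φ-dependent with $\Phi(x)=Kx^{(1+1/b)/2}$, for $K$ large enough.*

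*Proof.* Bernstein's inequality for Markov chains (Paulin (2015), Jiang, Sun & Fan (2018)) gives

$$
\mathbb P(|S_n(g)|>t\mid\Theta)\le2\exp\left(-\frac{t^2}{T\,\big(4n\operatorname{Var}g(X_0)+20t\|g\|_\infty\big)}\right).
$$

Choose $C$ such that $\mathbb P(T>Cx^{1/b})\le e^{-x}/2$ for $x\ge1$. Take $t=\sqrt n\,\Phi(x)$ and $g$ as in Definition 1. On $\{T\le Cx^{1/b}\}$ the bound is at most $2\exp(-K^2x/(C(4F+20)))$, which is at most $e^{-x}/2$ for $K$ large. ∎

An example is the Gaussian autoregression $Y_i=\Theta Y_{i-1}+\sqrt{1-\Theta^2}\,\xi_i$ with a random coefficient $\Theta\in[0,1)$, transported to the density $f$ by an increasing map. Here $T=1/(1-\Theta)$. In the dense zone, Theorem 2 gives $((\log n)^{1/b}/n)^{\alpha p}$, whereas Theorem 1 gives $((\log n)^{1+1/b}/n)^{\alpha p}$.

### 3.3 Non causal weak dependence

Following Doukhan & Louhichi (1999), a sequence is $\eta$-dependent if

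$$
|\operatorname{Cov}(h(X_{i_1},\dots,X_{i_u}),k(X_{i_{u+1}},\dots,X_{i_{u+v}}))|\le(u\operatorname{Lip}h+v\operatorname{Lip}k)\,\eta_d
$$

whenever $i_1\le\dots\le i_{u+v}$, $i_{u+1}-i_u\ge d$ and $|h|,|k|\le1$. Lipschitz constants refer to the $\ell^1$ distance.

**Proposition 3.** *Let $(X_i)$ be stationary and $\eta$-dependent with $\eta_d\le C_0e^{-ad^b}$, $a,b>0$. Suppose that the pairs $(X_0,X_d)$, $d\ge1$, have densities bounded by $F$, and that $f\in\mathcal B$ with $s>1/\pi$ or $\epsilon>0$. In (3), take $\lambda=K\sqrt{\log n/n}$ with $K\ge K_0(a,b,C_0,F,p,\psi)$, and the largest $j_1$ such that $2^{j_1}\le n/(\log n)^{4+2/b}$. Then, for $n$ large enough, the risk is bounded by a constant times the right-hand side of (5) with $\Phi(x)=\sqrt x$.*

For these sequences, this removes the dense-zone logarithm from Theorem 3.1 of Gannaz & Wintenberger (2010).

*Proof.* We use Theorem 1 of Doukhan & Neumann (2007). Let the $Y_i$ be centered with $|Y_i|\le M$. Suppose that, for all $i_1\le\dots\le i_{u+v}$,

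$$
|\operatorname{Cov}(Y_{i_1}\cdots Y_{i_u},Y_{i_{u+1}}\cdots Y_{i_{u+v}})|\le K_1^2M^{u+v-2}(u+v)\rho(i_{u+1}-i_u),
$$

where $\rho$ is nonincreasing and $\sum_{d\ge0}(d+1)^k\rho(d)\le L_1L_2^k(k!)^\mu$ for all $k\ge0$. Then, for any $V\ge\operatorname{Var}\sum_{i\le n}Y_i$,

$$
\mathbb P\Big(\sum_{i\le n}Y_i\ge t\Big)\le\exp\left(-\frac{t^2/2}{V+(Bt^{2\mu+3})^{1/(\mu+2)}}\right),\qquad B=2(K_1\vee M)L_2\Big(\frac{2^{4+\mu}nK_1^2L_1}{V}\vee1\Big).
$$

Take $g\in\mathcal G_j$, $Y_i=g(X_i)-\mathbb Eg(X_0)$ and $M=2A2^{j/2}$. We have $\operatorname{Lip}g\le C2^{3j/2}$ and $\|g\|_1^2\le C(j+1)2^{-j}\le C2^{-j/2}$.

For a gap $d\ge1$, the bound on the joint densities shows that the covariance is at most $CM^{u+v-2}2^{-j/2}$. By $\eta$-dependence it is also at most $C(u+v)M^{u+v-2}2^{2j}\eta_d$. The geometric mean of these bounds, with weights $4/5$ and $1/5$, eliminates the powers of $2^j$. For $d=0$ the covariance is at most $2FM^{u+v-2}$.

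The hypothesis therefore holds with a constant $K_1$, with $\rho(d)=e^{-ad^b/5}$ and with $\mu=1/b$. We may take $V=C_1n$, and then $B\le C2^{j/2}$. For $t=n\lambda$ and $j\le j_1$, we have $Bt^{2\mu+3}=o(n^{\mu+2})$. Hence $\mathbb P(|S_n(g)|>n\lambda)\le2n^{-K^2/(4C_1)}$ for $n$ large, and (7) holds. Finally $s'>\alpha$ by (6), so the last term in Proposition 1 is negligible. ∎

## 4 Proofs

### 4.1 Some technical tools

We have $\sum_k|\psi_{j,k}|\le A2^{j/2}$ and $\|\psi_{j,k}\|_1\le A2^{-j/2}$. By Hölder's inequality and duality, for $1\le q\le\infty$,

$$
A^{-1}2^{j(1/2-1/q)}\|u\|_q\le\Big\|\sum_ku_k\psi_{j,k}\Big\|_q\le A\,2^{j(1/2-1/q)}\|u\|_q.\tag{9}
$$

In the next two lemmas, $w_l=\lambda\,(2\log(2eD/l)/\log(2eD))^{1/2}$ for $1\le l\le D$.

The first lemma bounds order statistics by counting subsets of large coordinates, a method close to that of Latała (2011) for log-concave vectors. The gain of a factor $\sqrt{\log D}$ parallels the comparison of weak and strong moments of Latała & Nayar (2019).

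**Lemma 1.** *Let $\xi$ be a random vector in $\mathbb R^D$. Suppose that $\mathbb P\big(\sum_{k\in I}\omega_k\xi_k>\lambda\sqrt{|I|}\big)\le\delta$ for all signs $\omega_k$ and all sets $I$ with $1\le|I|\le\log(2eD)$. Then, with probability at least $1-2eD^2\delta$, we have $\xi^*_l\le w_l$ for all $l$.*

*Proof.* Fix $l$, and put $u=\log(2eD)/\log(2eD/l)$ and $m=\lfloor u\rfloor$. Since $\log(2eD/l)\ge1$, we have $1\le u\le\log(2eD)$ and $u\le1+\log l\le l$. Also $m\ge u/2$, so that $w_l\ge\lambda/\sqrt m$.

Let $Z$ count the pairs $(I,\omega)$ with $|I|=m$, $\omega\in\{\pm1\}^I$ and $\sum_I\omega_k\xi_k>\lambda\sqrt m$. Then $\mathbb EZ\le2^m\binom Dm\delta$. If $\xi_l^*>w_l$, every set of $m$ among the $l$ largest coordinates gives such a pair, so $Z\ge\binom lm$. Markov's inequality, with $\binom Dm\le(eD/m)^m$ and $\binom lm\ge(l/m)^m$, yields

$$
\mathbb P(\xi^*_l>w_l)\le(2eD/l)^m\delta\le(2eD/l)^u\delta=2eD\delta .
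$$

Summing over $l$ completes the proof. ∎

**Lemma 2.** *Let $\hat\beta=\beta+\xi\in\mathbb R^D$ with $\xi_l^*\le w_l$ for all $l$. Let $\tilde\beta$ be obtained from $\hat\beta$ by the thresholding rule in (3). Then $\|\tilde\beta-\beta\|_\infty\le6\lambda$ and, for $1\le q<\infty$,*

$$
\|\tilde\beta-\beta\|_q^q\le C_q\sum_{l=1}^D\min(\beta_l^*,w_l)^q.
$$

*Proof.* For $h=\lceil l/2\rceil$, we have $(u+v)^*_l\le u_h^*+v_h^*$ for all vectors $u,v$, and $w_h\le2w_l$. Moreover,

$$
\sum_{i\le l}w_i^q\le w_l^q\sum_{i\le l}(1+\log(l/i))^{q/2}\le C_q\,l\,w_l^q .
$$

Let $\mathcal K$ be the set of retained coordinates. If it is not empty, the maximality of $\hat l$ and the monotonicity of $w$ show that it has exactly $l=\hat l$ elements, and that $\hat\beta_l^*>3w_l$. Thus $\beta_h^*\ge\hat\beta_l^*-\xi_h^*>w_l$, and

$$
\sum_{k\in\mathcal K}|\xi_k|^q\le C_q\,l\,w_l^q\le2C_q\sum_{i\le h}\min(\beta_i^*,w_i)^q .
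$$

For the other coordinates, put $v=\beta\mathbf 1_{\mathcal K^c}$ and $\hat v=\hat\beta\mathbf 1_{\mathcal K^c}$. If $|\mathcal K|+i\le D$, then $\hat v_i^*=\hat\beta^*_{|\mathcal K|+i}\le3w_{|\mathcal K|+i}\le3w_i$. Otherwise $\hat v_i^*=0$. Since $v=\hat v-\xi\mathbf 1_{\mathcal K^c}$, we get $v_i^*\le4w_{\lceil i/2\rceil}\le8w_i$. Clearly $v_i^*\le\beta_i^*$ as well, which proves the $\ell^q$ bound. Finally, every coordinate of the error is at most $4w_1\le6\lambda$ in absolute value. ∎

**Lemma 3.** *Let $f\in\mathcal B$.*

*(a) For all $j$, $\ 2^{j(1/2-1/p)}\|\beta_j\|_p\lesssim2^{-js'}$.*

*(b) Suppose that $\epsilon>0$. For $0<\sigma\le1$, let $j_\sigma$ be the largest integer such that $\sigma2^{j_\sigma(s+1/2)}\le1$. There is $c_1=c_1(s,\pi,p)>0$ such that, for all $j$,*

$$
2^{j(1/2-1/p)}\Big(\sum_l\min\big(\beta_{j,l}^*,\ \sigma\log^{1/2}(2e\,2^j/l)\big)^p\Big)^{1/p}\lesssim\sigma^{2\alpha}\,2^{-c_1|j-j_\sigma|}.
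$$

*Proof.* (a) For $\pi\ge p$ this is Hölder's inequality. For $\pi<p$, the two constraints defining $\mathcal B$ give $\|\beta_j\|_\infty\lesssim2^{-j(1/2+\tau)}$, and we use $\|\beta_j\|_p^p\le\|\beta_j\|_\infty^{p-\pi}\|\beta_j\|_\pi^\pi$.

(b) We have $\beta^*_{j,l}\le L2^{-j(s+1/2)}(2^j/l)^{1/\pi}$. Let $0\le\theta<\min(\pi,p)$. We use $\min(u,v)^p\le u^\theta v^{p-\theta}$ and compare the sum with the finite integral $\int_0^1z^{-\theta/\pi}\log^{p/2}(2e/z)\,dz$. The left-hand side is then at most a constant times

$$
\sigma2^{j/2}\big(\sigma2^{j(s+1/2)}\big)^{-\theta/p}.
$$

For $j\le j_\sigma$, take $\theta=0$. For $j>j_\sigma$, take $\theta>p/(1+2s)$, which is possible because $\epsilon>0$. In both cases the bound decreases geometrically as $j$ moves away from $j_\sigma$, where it is of order $\sigma2^{j_\sigma/2}\asymp\sigma^{2\alpha}$. ∎

### 4.2 Approximation error and exceptional event

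We begin the proof of Proposition 1. Write $\tilde\beta_{j,k}$ for the thresholded coefficients, and

$$
\hat f_n-f=\sum_{j\le j_1}\Delta_j-\sum_{j>j_1}\sum_k\beta_{j,k}\psi_{j,k},\qquad\Delta_j=\sum_k(\tilde\beta_{j,k}-\beta_{j,k})\psi_{j,k}.
$$

By (9) and Lemma 3(a), the second sum has $\mathbb L^p$ norm $\lesssim2^{-j_1s'}$.

Let $\Omega$ be the event that $(\hat\beta_j-\beta_j)^*_l\le w_{j,l}$ for all $j\le j_1$ and all $l$. As $2^{j_1}\le n$, Lemma 1 and (7) give

$$
\mathbb P(\Omega^c)\le\sum_{j\le j_1}2e\,4^j\,n^{-2p-2}\le8n^{-2p}.
$$

In all cases $\|\hat f_n-1\|_\infty\le\sum_{j\le j_1}A^22^j\le2n$. The contribution of $\Omega^c$ to the risk is thus $\lesssim n^{-p}\le\lambda^{2p}$, which is negligible because $\alpha<1/2$.

### 4.3 Details term

It remains to bound $\|\sum_{j\le j_1}\Delta_j\|_p$ on $\Omega$. By (9) and Lemma 2, on this event

$$
\|\Delta_j\|_\infty\lesssim\lambda2^{j/2},\qquad\|\Delta_j\|_q^q\lesssim2^{j(q/2-1)}\sum_l\min(\beta^*_{j,l},w_{j,l})^q\tag{10}
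$$

for each fixed $q\in[1,\infty)$.

#### 4.3.1 Dense zone

Take $\sigma^2=\lambda^2/\log(1/\lambda)$, so that $j_\sigma+1\asymp\log(1/\lambda)$. Then

$$
w_{j,l}^2\lesssim\frac{j_\sigma+1}{j+1}\,\sigma^2\log(2e\,2^j/l)\le(1+|j-j_\sigma|)\,\sigma^2\log(2e\,2^j/l).
$$

By (10) and Lemma 3(b),

$$
\sum_j\|\Delta_j\|_p\lesssim\sigma^{2\alpha}\sum_j(1+|j-j_\sigma|)^{1/2}\,2^{-c_1|j-j_\sigma|}\lesssim\sigma^{2\alpha}.
$$

The $p$-th power of this bound is $\lambda^{2\alpha p}\log^{-\alpha p}(1/\lambda)$, as required.

#### 4.3.2 Sparse zone

Here $\pi<p$. As $w_{j,l}\le\sqrt2\lambda$, (10) gives

$$
\|\Delta_j\|_p^p\lesssim2^{j(p/2-1)}\lambda^{p-\pi}\|\beta_j\|_\pi^\pi\lesssim\lambda^{p-\pi}2^{-j\epsilon}.
$$

By (10) and Lemma 3(a), we also have $\|\Delta_j\|_p^p\lesssim2^{-js'p}$. Let $J$ be the largest integer such that $\lambda2^{J(1/2+\tau)}\le1$. The identity $ps'=\epsilon+(p-\pi)(1/2+\tau)$ and (6) give

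$$
\lambda^{p-\pi}2^{-J\epsilon}\asymp2^{-Js'p}\asymp\lambda^{2\alpha p}.\tag{11}
$$

We use the first bound for $j\le J$ and the second for $j>J$. Both series are geometric, so $\sum_j\|\Delta_j\|_p\lesssim\lambda^{2\alpha}$.

#### 4.3.3 Critical zone

Here $p=\pi(1+2s)$. The triangle inequality would lose a power of $\log n$, so we use the pointwise interpolation argument of Hedberg (1972). Put $G=\max_{j\le j_1}2^{js}|\Delta_j|$. By (10), splitting the sum where its two bounds cross,

$$
\sum_{j\le j_1}|\Delta_j|\lesssim\sum_{j\in\mathbb Z}\min(\lambda2^{j/2},\,G2^{-js})\lesssim\lambda^{2s/(1+2s)}G^{1/(1+2s)}.
$$

Hence $\|\sum_j\Delta_j\|_p^p\lesssim\lambda^{2\alpha p}\int G^\pi$. By (10) with $q=\pi$ and Hölder's inequality,

$$
\int G^\pi\le\sum_{j\le j_1}2^{js\pi}\|\Delta_j\|_\pi^\pi\lesssim\sum_{j\le j_1}\big(2^{j(s+1/2-1/\pi)}\|\beta_j\|_\pi\big)^\pi\le L^\pi(j_1+1)^{(1-\pi/r)_+}.
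$$

Since $j_1+1\lesssim\log(1/\lambda)$, Proposition 1 is proved. ∎

*Proof of Theorem 2.* With the choices (4), every $g\in\mathcal G_j$, $j\le j_1$, satisfies $\|g\|_2=1$ and $\|g\|_\infty\le A2^{j/2}\le\sqrt n/\Phi(x_n)$. So (2) at $x=x_n$ gives (7). By (A1),
$$\lambda\asymp\Phi(\log n)/\sqrt n,\qquad\log(1/\lambda)\asymp\log n.$$
Finally $2^{-j_1s'p}\asymp\lambda^{2s'p}$, which by (6) is dominated by the first term of Proposition 1. ∎

### 4.4 Upper bound in Theorem 3

For $\epsilon\le0$ the bound is given by Theorem 2. Let $\epsilon>0$. We use thresholds which depend on $s$, in the manner of Delyon & Juditsky (1996). Keep $j_1$ as in (4), and set

$$
\sigma=n^{-1/2},\qquad y_j=1+p(j-j_\sigma)_+,\qquad t_j=\sigma\Phi(y_j).
$$

Note that $y_j\le x_n$ for $j\le j_1$. Replace the coefficients in (3) by $\tilde\beta_{j,k}=\operatorname{sign}(\hat\beta_{j,k})(|\hat\beta_{j,k}|-t_j)_+$. With $\xi=\hat\beta_{j,k}-\beta_{j,k}$,

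$$
|\tilde\beta_{j,k}-\beta_{j,k}|\le\min(|\beta_{j,k}|,2t_j)+(|\xi|-t_j)_+ .
$$

This is clear when $|\xi|\le t_j$, and follows in general because soft thresholding is 1-Lipschitz.

By (2), $\mathbb P(\sqrt n|\xi|>\Phi(x))\le e^{-x}$ for $1\le x\le x_n$. Moreover $\sqrt n|\xi|\le n$ always. Therefore

$$
\mathbb E|\sqrt n\,\xi|^{2p}\le\Phi(1)^{2p}+\sum_{i\ge1}\Phi(i+1)^{2p}e^{-i}+n^{2p}e^{-x_n}\lesssim1 .
$$

The Cauchy–Schwarz inequality gives $\mathbb E(|\xi|-t_j)_+^p\lesssim\sigma^pe^{-y_j/2}$. Also $t_j\lesssim\sigma(1+|j-j_\sigma|)^\gamma$ by (A1). From (9) and Lemma 3(b),

$$
\big(\mathbb E\|\Delta_j\|_p^p\big)^{1/p}\lesssim\sigma^{2\alpha}(1+|j-j_\sigma|)^\gamma\,2^{-c_1|j-j_\sigma|}+\sigma2^{j/2}e^{-(j-j_\sigma)_+/2}.
$$

Since $2<e$, the sum over $j$ is $\lesssim\sigma^{2\alpha}=n^{-\alpha}$. The approximation error is negligible because $s'>\alpha$. Minkowski's inequality concludes the proof. ∎

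### 4.5 A family of Φ-dependent processes

The lower bounds rest on processes which, over $n$ consecutive times, often look like an independent sample from a density other than their marginal.

Fix $n$. Let

$$
h=n^{-1/2}\sum_{(j,k)\in\Lambda}\zeta_{j,k}\psi_{j,k}
$$

be a random function, with $\Lambda$ finite, $\mathbb E\zeta_{j,k}=0$ and $\|h\|_\infty\le1/4$. Let $(h_b)_{b\in\mathbb Z}$ be independent copies of $h$, with coefficients $\zeta_{b,j,k}$. Let $U$ be independent of them and uniform on $\{0,\dots,2n-1\}$. Finally, let $f$ be a density with $\|f-1\|_\infty\le1/4$.

Given $U$ and $(h_b)$, draw the $X_i$ independently, $X_i$ having the density $f+h_{\lfloor(i+U)/(2n)\rfloor}$. Call the resulting law $\mathbb P_{f,h}$. It is stationary because of the uniform shift $U$, and its marginal density is $f$.

When $U<n$, the times $1,\dots,n$ all fall in block $0$. Hence, for every function $W\ge0$ of $X_1,\dots,X_n$,

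$$
\mathbb E_{f,h}W\ge\tfrac12\,\mathbb E\big[\mathbb E^{\rm iid}_{f+h}W\big],\tag{12}
$$

where $\mathbb E^{\rm iid}_{f+h}$ refers to an independent sample with density $f+h$.

**Lemma 4.** *Suppose that $\Phi(x)\ge8\sqrt x$ and that*

$$
\mathbb P\Big(\Big|\sum u_{b,j,k}\,\zeta_{b,j,k}\Big|>\Phi(x)/3\Big)\le e^{-x}/2\tag{13}
$$

*for all $x\ge1$ and all finitely supported arrays with $\sum u_{b,j,k}^2\le1$. Then $\mathbb P_{f,h}$ is Φ-dependent.*

*Proof.* We check (2) for an arbitrary sample size $m$. Let $\|g\|_2\le1$ and $\|g\|_\infty\le\sqrt m/\Phi(x)$. Write $S_m(g)=S'+S''$, where $S''$ is the conditional expectation of $S_m(g)$ given $U$ and $(h_b)$.

The conditional densities are bounded by $2$. Apply (8) conditionally, with $y=3x$. Outside an event of probability at most $2e^{-3x}\le e^{-x}/2$,

$$
|S'|\le\sqrt{12mx}+2x\|g\|_\infty\le4\sqrt{mx}\le\sqrt m\,\Phi(x)/2 .
$$

Let $m_b$ be the number of times among $1,\dots,m$ which fall in block $b$. It depends only on $U$, and $\sum_bm_b^2\le2nm$. We have

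$$
S''=\sqrt{2m}\sum u_{b,j,k}\,\zeta_{b,j,k},\qquad u_{b,j,k}=\frac{m_b}{\sqrt{2nm}}\int g\psi_{j,k},
$$

and $\sum u^2_{b,j,k}\le1$ by Bessel's inequality. By (13), applied given $U$, we have $|S''|\le\sqrt m\,\Phi(x)/2$ outside an event of probability at most $e^{-x}/2$. ∎

If $\Phi(x)\ge12x$, the same proof allows $\|g\|_\infty\le\sqrt m$. For such $\Phi$, our lower bounds thus remain valid with the uniform bound on test functions used by Gannaz & Wintenberger (2005).

**Lemma 5.** *Assume (A1) and (A2). There is $c_0=c_0(\gamma)>0$ such that (13) holds for every $y\ge1$ in each of the following cases. The $\omega_{j,k}$ are uniform signs, and all the variables introduced are independent.*

*(i) $\zeta_{j,k}=a\chi\,\omega_{j,k}$, with a single Bernoulli variable $\chi$ of parameter $e^{-y}$, and $0<a\le c_0\Phi(y)/\sqrt y$.*

*(ii) $\zeta_{j,k}=a\chi_{j,k}\,\omega_{j,k}$, with Bernoulli variables $\chi_{j,k}$ of parameters at most $e^{-y}$, and $0<a\le c_0\Phi(y)$.*

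*Proof.* Write $i=(b,j,k)$. In both cases we can represent $\zeta_i=a'\chi_i'Z_i$, where:

- $a'\le c_0\Phi(y)/\sqrt y$;
- the $\chi_i'$ are possibly dependent Bernoulli variables with parameters at most $e^{-y/2}$;
- the $Z_i$ are independent of each other and of $(\chi'_i)$, and $\mathbb Ee^{tZ_i}\le e^{t^2}$ for all real $t$.

This is immediate in case (i). In case (ii), factor $\chi_i=\chi_i'\chi_i''$ into independent Bernoulli variables with equal parameters, and put $Z_i=\sqrt y\,\chi_i''\omega_i$. This variable is symmetric, and for $\ell\ge1$,
$$\mathbb EZ_i^{2\ell}\le y^\ell e^{-y/2}\le2^\ell\ell!\le(2\ell)!/\ell!.$$
The bound on its Laplace transform follows.

Given $(\chi_i')$, the sum $W=\sum u_i\zeta_i$ is sub-Gaussian. Since $\sum u_i^2\chi_i'\le1$, we obtain for $q\ge2$, with an absolute constant $C$,

$$
\mathbb E|W|^q\le(Ca'\sqrt q)^q\,\mathbb E\Big(\sum u_i^2\chi_i'\Big)^{q/2}\le(Ca'\sqrt q)^q\,e^{-y/2}.
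$$

Thus $(\mathbb E|W|^q)^{1/q}\le Cc_0\Phi(y)\sqrt{q/y}\,e^{-y/(2q)}$. If $q\ge y$, this is at most $Cc_0\Phi(q)$ by (A2). If $q<y$, it is at most $Cc_0\Phi(q)(2y/q)^\gamma e^{-y/(2q)}$ by (A1). In both cases it is at most $C_\gamma c_0\Phi(q)$.

Markov's inequality with $q=2x$ gives
$$\mathbb P\big(|W|>e\,2^\gamma C_\gamma c_0\Phi(x)\big)\le e^{-2x}\le e^{-x}/2.$$
It remains to take $c_0$ small enough. ∎

### 4.6 Proofs of Theorem 4 and Corollary 1

The form of Theorem 4 follows the constrained risk inequalities of Lepski (1990) and Brown & Low (1996). Here (12) takes the place of their bound on a likelihood ratio.

Put $\sigma=\Phi(y)/\sqrt{ny}$. For $n$ large, $\sigma\le1$ for all $y\in[1,\log n]$. Let $j=j_\sigma$ be as in Lemma 3, let $c=\min(c_0,L/A,1/(4A))$, and define

$$
g_\omega=c\,\sigma\sum_k\omega_{j,k}\psi_{j,k},\qquad h=\chi\,g_\omega,\qquad\mathbb P(\chi=1)=e^{-y}.\tag{14}
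$$

For all signs, $\|g_\omega\|_\infty\le cA$ and $\|1+g_\omega\|_{s,\pi,r}\le c$, so $1+g_\omega\in\mathcal B$. By (9),
$$\|g_\omega\|_p\gtrsim\sigma2^{j/2}\asymp\sigma^{2s/(1+2s)}.$$

By Lemmas 4 and 5(i), $\mathbb P_{1,h}$ is Φ-dependent with uniform marginal. Inequality (12) gives

$$
2e^yR_n(\tilde f,\{1\},\Phi)\ge\mathbb E\big[\mathbb E^{\rm iid}_{1+g_\omega}\|\tilde f-1\|_p^p\big].
$$

On the other hand, by definition,

$$
R_n^{\rm iid}(\tilde f,\mathcal B)\ge\mathbb E\big[\mathbb E^{\rm iid}_{1+g_\omega}\|\tilde f-1-g_\omega\|_p^p\big].
$$

The sum of the two integrands is at least $2^{1-p}\|g_\omega\|_p^p$. This proves Theorem 4. ∎

For Corollary 1, take $y=\frac12\min(\delta,1)\log n$. By (A1), $\Phi^2(y)/(ny)\ge c_\delta/\nu_n$, and by (A2), $\nu_n\le n$. In case (a), the second term on the left in Theorem 4 is $o(\nu_n^{-\alpha p})$, and we conclude since $R_n(\tilde f_n,\mathcal B,\Phi)\ge R_n^{\rm iid}(\tilde f_n,\mathcal B)$. In case (b), the first term is $o(\nu_n^{-\alpha p})$, so $R_n(\tilde f_n,\{1\},\Phi)\ge c'_\delta\,n^{-\delta/2}n^{-\alpha p}$ for $n$ large. ∎

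### 4.7 Lower bounds in Theorem 3

We give the signal and the hidden perturbation the same distribution, so that the observations cannot tell them apart.

**Lemma 6.** *Let $h$ satisfy the assumptions of Lemma 4, and let $h'$ be an independent copy of $h$. Let $E$ be the event that both $1+h$ and $1+h'$ belong to $\mathcal B$. For every estimator $\tilde f$,*

$$
R_n(\tilde f,\mathcal B,\Phi)\ge2^{-p-1}\,\mathbb E\big[\|h-h'\|_p^p\,\mathbf 1_E\big].
$$

*Proof.* Apply (12) with $f=1+h'$, for each value of $h'$ such that $f\in\mathcal B$, and integrate in $h'$. This gives

$$
R_n(\tilde f,\mathcal B,\Phi)\ge\tfrac12\,\mathbb E\big[\mathbf 1_E\,\mathbb E^{\rm iid}_{1+h+h'}\|\tilde f-1-h'\|_p^p\big].
$$

By symmetry the same bound holds with $\|\tilde f-1-h\|_p^p$. Average the two bounds and use $\|u\|_p^p+\|v\|_p^p\ge2^{1-p}\|u-v\|_p^p$. ∎

#### 4.7.1 Dense zone

Take (14) with $y=1$. The event $E$ is certain. With probability $2e^{-1}(1-e^{-1})$, exactly one of $h$ and $h'$ is nonzero, and then $\|h-h'\|_p\gtrsim n^{-\alpha}$. Lemma 6 gives the lower bound $n^{-\alpha p}$.

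#### 4.7.2 Sparse and critical zones

Let $\epsilon\le0$, and now put $\lambda=\Phi(\log n)/\sqrt n=n^{-1/2+o(1)}$. Note that $\tau<s$. We choose a set $\mathcal J$ of $M$ levels as follows.

- If $\epsilon<0$, then $\mathcal J=\{J\}$, with $J$ as in Section 4.3.2.
- If $\epsilon=0$, then $\mathcal J=\{j:n^{u_1}\le2^j\le n^{u_2}\}$, where $1/(1+2s)<u_1<u_2<1/(1+2\tau)$ are fixed. Here $M\asymp\log n$.

Set
$$\rho_j=(\lambda2^{j(s+1/2)}M^{1/r})^{-\pi},\qquad N_j=2^j\rho_j,$$
so that $1/N_j\le(M\lambda2^{j(1/2+\tau)})^\pi$. In both cases there is $\delta\in(0,1)$ such that, for $n$ large,

$$
\max_{j\in\mathcal J}\rho_j\le n^{-\delta},\qquad\max_{j\in\mathcal J}\lambda2^{j/2}\le1,\qquad\sum_{j\in\mathcal J}1/N_j\le1.\tag{15}
$$

Define

$$
h=c\lambda\sum_{j\in\mathcal J}\sum_k\chi_{j,k}\,\omega_{j,k}\,\psi_{j,k},\qquad\mathbb P(\chi_{j,k}=1)=\rho_j .
$$

By (15), $\|h\|_\infty\le4cA$. By (A1), Lemma 5(ii) applies with $y=\delta\log n$ if the constant $c$ is small enough. We also require $4cA\le\min(L,1/4)$ and $7c\le L$.

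Let $E_0$ be the event that $h$ and $h'$ each have at most $7N_j$ nonzero coefficients at every level $j\in\mathcal J$. Since

$$
2^{j(s+1/2-1/\pi)}\,c\lambda\,(7N_j)^{1/\pi}\le7c\,M^{-1/r},
$$

we have $E_0\subset E$.

Fix $z\in[0,1]$ and a pair $(j,k)$ with $j\in\mathcal J$ and $\psi_{j,k}(z)\ne0$. Condition on $\chi_{j,k}=1$. At each level $i$, the number of nonzero coefficients of $h$, or of $h'$, is at most one plus a binomial variable whose mean and variance are at most $N_i$. As $N_i\ge1$, Chebyshev's inequality and (15) bound the conditional probability of $E_0^c$ by $2\sum_i1/(25N_i)\le2/25$.

At each level, the number of wavelets which do not vanish at $z$ is bounded by a constant. So the conditional probability that another term of $h$ or $h'$ is nonzero at $z$ is $O(Mn^{-\delta})$.

Consequently, for $n$ large, the following event has probability at least $\rho_j/2$: $E_0$ occurs, and the term $(j,k)$ of $h$ is the only term of $h$ or $h'$ which is nonzero at $z$. These events are disjoint for distinct pairs $(j,k)$. Hence

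$$
\mathbb E\big[|h(z)-h'(z)|^p\,\mathbf 1_E\big]\ge\tfrac12\sum_{j\in\mathcal J}\sum_k\rho_j\,|c\lambda\psi_{j,k}(z)|^p .
$$

Integrating in $z$, and using (9) and Lemma 6, we find

$$
R_n(\tilde f,\mathcal B,\Phi)\gtrsim\lambda^p\sum_{j\in\mathcal J}\rho_j2^{jp/2}=\lambda^{p-\pi}M^{-\pi/r}\sum_{j\in\mathcal J}2^{-j\epsilon}.
$$

If $\epsilon<0$, this is of order $\lambda^{2\alpha p}$ by (11). If $\epsilon=0$, it is of order $\lambda^{2\alpha p}(\log n)^{1-\pi/r}$, which is the claim when $r\ge\pi$. For $\epsilon=0$ and $r<\pi$, use $\mathcal J=\{J\}$ instead. Condition (15) still holds, and the bound is $\lambda^{p-\pi}=\lambda^{2\alpha p}$. Theorem 3 is proved. ∎

**Remark.** A growth condition such as (A1) is needed in Theorem 1 as well as in Theorem 2. Take $\Phi(x)=20e^{x/4}$ and $h=c\chi\omega\psi_{0,0}$, with $\mathbb P(\chi=1)=n^{-2}$ and $c$ small. The sum in (13) has fourth moment at most $3c^4$, so (13) holds by Markov's inequality. Lemma 6 then gives a minimax risk $\gtrsim n^{-2}$. But $(\Phi^2(\log n)/n)^{\alpha p}\asymp n^{-\alpha p/2}$, which is of smaller order as soon as $\alpha p>4$.

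## References

[1] F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34:584–653, 2006.

[2] K. Bertin and N. Klutchnikoff. Pointwise adaptive estimation of the marginal density of a weakly dependent process. *Journal of Statistical Planning and Inference*, 187:115–129, 2017.

[3] L. Birgé and P. Massart. From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*, 55–87. Springer, 1997.

[4] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

[5] I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.

[6] B. Delyon and A. Juditsky. On minimax wavelet estimators. *Applied and Computational Harmonic Analysis*, 3:215–228, 1996.

[7] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Annals of Statistics*, 24:508–539, 1996.

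[8] P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and their Applications*, 84:313–342, 1999.

[9] P. Doukhan and M. Neumann. Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Processes and their Applications*, 117:878–903, 2007.

[10] I. Gannaz and O. Wintenberger. Adaptative density estimation with dependent observations. Preprint hal-00012077v1, 2005.

[11] I. Gannaz and O. Wintenberger. Adaptive density estimation under weak dependence. *ESAIM: Probability and Statistics*, 14:151–172, 2010.

[12] P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Annals of Statistics*, 26:922–942, 1998.

[13] L. Hedberg. On certain convolution inequalities. *Proceedings of the American Mathematical Society*, 36:505–510, 1972.

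[14] B. Jiang, Q. Sun and J. Fan. Bernstein's inequality for general Markov chains. arXiv:1805.10721, 2018.

[15] G. Kerkyacharian, D. Picard and K. Tribouley. $L^p$ adaptive density estimation. *Bernoulli*, 2:229–247, 1996.

[16] S. Kotekal and C. Gao. Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356, 2023.

[17] R. Latała. Order statistics and concentration of $\ell_r$ norms for log-concave vectors. *Journal of Functional Analysis*, 261:681–696, 2011.

[18] R. Latała and P. Nayar. Hadamard products and moments of random vectors. arXiv:1907.09812, 2019.

[19] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466, 1990.

[20] M. Lerasle. Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes. *Mathematical Methods of Statistics*, 18:59–83, 2009.

[21] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20(79):1–32, 2015.

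[22] K. Tribouley and G. Viennet. $L_p$ adaptive density estimation in a $\beta$ mixing framework. *Annales de l'I.H.P. Probabilités et Statistiques*, 34:179–208, 1998.
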